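\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite,amsfonts,amssymb,amsmath,bm,enumerate,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Competitive Sleeping Mechanism for the Avoidable Cost of Multiple Exponential Servers with Arbitrary Bursty Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sleeping mechanisms for bursty traffic are usually computed from a fitted traffic model. We show that no model is needed to come within a traffic-independent factor of the optimum. We consider exponential servers that share an infinite buffer, and we measure a mechanism by its \emph{waste}: the cost of delay, idling and switching, without the cost of useful work. In the \emph{timer policy}, each queued job wakes a server at a fixed rate and each idle server falls asleep at a fixed rate. With unlimited servers, for every arrival process and every horizon, its expected waste is at most $\max\{8,5+6\gamma\}$ times that of any policy that knows all arrivals in advance. Here $\gamma$ depends only on the cost parameters and the service rate. A similar bound holds for finitely many servers with a capacity margin. For unlimited servers that pool their speed, we also prove that the linear dependence on $\gamma$ is unavoidable, and that for stationary traffic the minimum waste is determined by the arrivals in one window of explicit length, up to traffic-independent factors and an additive square-root term. In this setting, a non-Poisson Markov-modulated Poisson process with rates scaled by $n\ge1$ and phase durations scaled by $\tau$ has minimum waste rate $\Theta(\sqrt n+n\min\{\sqrt\tau,1/\tau\})$.
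\end{abstract}

\section{Introduction}
Base stations and data center servers draw much of their peak power while doing nothing, so letting them sleep is a natural way to lower \emph{energy consumption}. Sleeping makes jobs wait, and every wake-up has a cost of its own. A sleeping mechanism must therefore balance idle energy, \emph{delay} and switching. It cannot reduce the energy spent on the jobs themselves, which in a large system may be nearly the whole bill. With Poisson arrivals of rate $\lambda$, this energy is of order $\lambda$, while the other three costs can be held to order $\sqrt\lambda$. A constant-factor guarantee on the total cost thus says little about a mechanism. We study the sum of the other three costs and call it the \emph{waste}.

The main obstacle is that real traffic is \emph{bursty}. The usual approach is to fit a Markov-modulated Poisson process (MMPP), track its phase, and solve a Markov decision process (MDP) numerically. This leaves two questions open. How much of this knowledge does a good mechanism need? And how does the minimum waste depend on the burstiness?

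\subsection{Related Work and Main Contributions}
Queue-threshold sleeping was studied for Poisson traffic by Kamitsos \emph{et al.} \cite{kam10}, and for the interrupted Poisson process (IPP) by Wu \emph{et al.} \cite{wu16} and Leng \emph{et al.} \cite{leng17}. Our starting point is the work by Jiang \emph{et al.} \cite{jiang18}, who formulate the MDP for multiple servers and MMPP traffic, argue that phase-dependent queue thresholds are optimal, and compute the thresholds numerically. We adopt their cost model but do not use their structural result.

Model-free guarantees are known for other formulations. Lin \emph{et al.} \cite{lin13} and Lu and Chen \cite{lu11} give competitive algorithms when work is not carried over in a queue. The closest work is by Rutten and Mukherjee \cite{rm21}, whose balanced capacity scaling rule is $5$-competitive for the \emph{total} cost of a fluid queue. That rule adds capacity in proportion to the backlog and removes it in proportion to the active capacity. In the long run its delay cost is therefore a fixed fraction of the whole energy bill, and its waste is of order $\lambda$ even for constant traffic. The policy studied here removes capacity in proportion to the \emph{idle} capacity instead. Its dynamics are essentially those of the setup and delayed-off models of Gandhi \emph{et al.} \cite{gandhi10,gandhi13}. Carlsson and Eager \cite{ce25} compare related policies with optimal ones numerically, for Poisson traffic. The effect of burstiness on the gain from resizing is studied by Wang \emph{et al.} \cite{wang12} in a model with two separated time scales.

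Our contributions are as follows. All assume exponential service and an infinite buffer.
\begin{itemize}
\item One memoryless policy, which uses no information about the traffic, has waste within a traffic-independent factor of that of a clairvoyant policy (Theorem~\ref{thm1}). The bound holds for the stochastic system with integer servers, for all arrival processes and horizons, and has no additive term. The servers must be unlimited or have a capacity margin. To our knowledge, this is the first such guarantee on the waste of a system in which jobs can queue.
\item For unlimited pooled servers, the factor has the best possible order in the cost parameters (Theorem~\ref{thm2}).
\item For unlimited pooled servers and stationary traffic, the minimum waste is bounded above and below in terms of one explicit burstiness index (Theorem~\ref{thm3}). This gives its order for MMPP traffic, uniformly in the traffic volume and the burst duration (Corollary~\ref{cor1}).
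\end{itemize}

\section{System Model and Problem Formulation}
Time is continuous. There are $M\le\infty$ servers and one queue with an infinite buffer. Let $A(t)$ be the number of arrivals up to time $t$, and let $A(s,t]=A(t)-A(s)$. We assume only that $A(0)=0$, that $\E A(t)<\infty$, and that the traffic is independent of the service clocks defined below and is not affected by the policy. Batches are allowed. An MMPP is the special case in which jobs arrive at rate $\lambda_S$ while a finite Markov chain with generator $\bm R$ is in phase $S$.

Let $Q$ be the number of jobs in the system and $W$ the number of active servers. The system starts empty with all servers asleep. Let $B$ be the number of busy servers, $I=W-B$ the number of idle servers, and $P$ the number of \emph{queued} jobs. We treat two service models:
\begin{IEEEeqnarray}{lll}
\textrm{pooled:}\quad & B=W\ind(Q>0),\quad & P=Q;\\
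\textrm{dedicated:}\quad & B=\min\{Q,W\},\quad & P=Q-B.
\end{IEEEeqnarray}
The pooled model is the one in \cite{jiang18}. In the dedicated model each job uses a single server. In both, jobs depart at rate $\mu B$. Specifically, there are independent Poisson clocks of rate $\mu$, numbered $1,2,\ldots$, and a ring of clock $j$ completes a job if $j\le B$.

A policy chooses the process $W$, possibly at random, with finitely many jumps in bounded time. A \emph{causal} policy may use the law of the traffic and the history of the system, including the current phase. A \emph{clairvoyant} policy may also use the entire traffic realization, past and future. Neither sees future rings of the service clocks. Every causal policy, including the optimal policy of the MDP, is also a clairvoyant policy.

Each job in the system costs $\omega>0$ per unit time, each active server costs $c>0$ per unit time, and each wake-up costs $K>0$. Let $U(t)$ be the number of wake-ups in $[0,t]$. For a horizon $t$, write $\av{X}=\E\int_0^tX(s)\,ds$. The waste and the waste rate of a policy are
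\begin{equation}
C(t)=\omega\av{P}+c\av{I}+K\,\E U(t),\qquad \bar C=\limsup_{t\to\infty}C(t)/t.
\end{equation}
We denote by $\bar C_{\rm ca}$ and $\bar C_{\rm cl}$ the infima of $\bar C$ over causal and clairvoyant policies.

Minimizing the waste is the usual problem with a constant removed. If the arrival rate is $\lambda$ and the queue is stable, the average total cost is $\bar C+c\lambda/\mu$ in the pooled model and $\bar C+(c+\omega)\lambda/\mu$ in the dedicated model. For a discount rate $\delta$, flow balance gives
\begin{equation}
\mu\E\int_0^\infty e^{-\delta t}B\,dt=\E\int_0^\infty e^{-\delta t}dA-\delta\E\int_0^\infty e^{-\delta t}Q\,dt.
\end{equation}
Hence the discounted total cost of the pooled model is a policy-independent constant plus $\delta\int_0^\infty e^{-\delta t}C(t)dt$, where $C$ is computed with $\omega-\delta c/\mu$ in place of $\omega$. When this weight is positive, a bound valid for all horizons also covers the discounted criterion.

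The results depend on the dimensionless number
\begin{equation}
\gamma=\frac{c}{\sqrt{\omega\mu K}}.
\end{equation}
It compares $c/\mu$, the cost of idling for one service time, with $\sqrt{\omega K/\mu}$, the order of the cost per job of clearing a large batch with newly woken servers. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

\section{Competitive Policy Structure}
The \emph{timer policy} wakes one server at rate $\alpha P\ind(W<M)$ and puts one idle server to sleep at rate $\beta I$, where
\begin{equation}
\label{eq:ab}
\alpha=\frac{3\omega}{2K},\qquad \beta=\min\left\{\frac cK,\ \frac12\sqrt{\frac{\omega\mu}{K}}\right\}.
\end{equation}
It is a randomized stationary policy that depends only on $(Q,W)$. In what follows, starred quantities belong to a clairvoyant policy with the same $M$, which we call the \emph{benchmark}.

\begin{theorem}
\label{thm1}
Let $\rho=\max\{8,5+6\gamma\}$ and $0<\varepsilon<1$. For every horizon $t$, the waste of the timer policy satisfies the following.
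\begin{enumerate}[(i)]
\item If $M=\infty$, then $C(t)\le\rho\,C^*(t)$ in both service models, for every arrival process and every benchmark.
\item If $M<\infty$, then $C(t)\le(\rho+5/\varepsilon)C^*(t)$ in both service models, for every arrival process and every benchmark with $W^*\le(1-\varepsilon)M$.
\item If $M<\infty$, then $C(t)\le(\rho+5/\varepsilon)C^*(t)$ in the pooled model, for every MMPP with $\max_S\lambda_S\le(1-\varepsilon)M\mu$ and every benchmark.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The timers tie both the delay and the idle energy to the number of wake-ups, so the main task is to bound that number. This is done in Lemma~\ref{lm1} (Appendix), using the following coupling. Run the two policies on the same traffic and the same service clocks, and define
\begin{equation}
y=Q-Q^*,\qquad v=W-W^*,\qquad D=B^*-B.
\end{equation}
Arrivals do not change $(y,v)$, which is why their law plays no role. The difference $y$ increases by one at rate $\mu D^+$ and decreases by one at rate $\mu D^-$. Both service models have three properties.
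\begin{enumerate}[(P1)]
\item $I=I^*+v+D$, and $P>0$ implies $I=0$.
\item If $y\ge0$ and $D>0$, then $P\ge y+1$ and $D\le-v$. In particular, $W<M$.
\item If $v\ge0$ and $P>0$, then $-D\ge v$ and $P\le P^*+y$.
\end{enumerate}
Property (P1) is immediate. In the pooled model $P=P^*+y$, and $D>0$ forces $P^*\ge1$. In the dedicated model $P=P^*+y+D$. These facts, together with $D=-v-I^*$ whenever $P>0$, give (P2) and (P3).

By \eqref{eq:ab} we have $\beta\le c/K$ and $6\beta^2/\mu\le\alpha$. In particular, $\beta>\mu/2$ implies $\alpha\ge\mu/2$, so Lemma~\ref{lm1} applies and yields
\begin{equation}
\label{eq:U}
K\,\E U(t)\le3K\,\E U^*(t)+3c\av{I^*}+3\omega\av{P^*}=3C^*(t).
\end{equation}
The expected number of wake-ups is $\alpha\av{P\ind(W<M)}$. The expected number of shutdowns is $\beta\av I$, and it cannot exceed that of wake-ups. Since $c/(\beta K)=\max\{1,2\gamma\}$, we obtain
\begin{equation}
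\label{eq:PI}
\omega\av{P\ind(W<M)}\le2C^*(t),\qquad c\av I\le3\max\{1,2\gamma\}C^*(t).
\end{equation}
Adding \eqref{eq:U} and \eqref{eq:PI} proves (i). For (ii) and (iii) it suffices to show that $\omega\av P\le5C^*(t)/\varepsilon$. We use the fact that a nonnegative process started at zero has a nonnegative expected integrated drift.

To prove (ii), consider $y^+(y^++1)/2$. By (P2), its upward drift is at most $(1-\varepsilon)M\mu P\ind(W<M)$. By (P3), its downward drift is at least $\varepsilon M\mu(P-P^*)^+\ind(W=M)$. Therefore
\begin{equation}
\varepsilon\av{P\ind(W=M)}\le\varepsilon\av{P^*}+(1-\varepsilon)\av{P\ind(W<M)},
\end{equation}
and \eqref{eq:PI} gives $\omega\av P\le(1+2/\varepsilon)C^*(t)$.

To prove (iii), consider $Q(Q-1)/2$. Its drift is at most
$(1-\varepsilon)M\mu Q-M\mu(Q-1)\ind(W=M,Q>0)$, so
\begin{equation}
\varepsilon\av Q\le\av{Q\ind(W<M)}+\av{Q^*}+\av{\ind(W=M,Q>0,Q^*=0)}.
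\end{equation}
On the last event $y^+$ decreases at rate $M\mu$, while by (P2) it increases at rate at most $M\mu Q\ind(W<M)$. Hence the last term is at most $\av{Q\ind(W<M)}$, and \eqref{eq:PI} gives $\varepsilon\omega\av Q\le5C^*(t)$.
\end{IEEEproof}

With unlimited servers, knowing the traffic law, the phase, or even all future arrivals can thus reduce the waste by a factor of at most $\rho$. The next two remarks concern the pooled model.

\begin{remark}
Fixed queue thresholds cannot replace the timers. Let $M=\infty$, and consider a policy that moves $W$ to the nearest point of $[l(Q),u(Q)]$, where $l\le u$ are nondecreasing and do not depend on the traffic. A finite ratio on the traffic consisting of a single job requires $l(1)\ge1$ and $u(0)=0$. Under Poisson traffic of rate $\mu/2$, the system is then empty at least half of the time, and every arrival to an empty system causes a wake-up. So $\bar C\ge K\mu/4$, whereas one permanently active server has waste rate $\omega+c/2$. The ratio is unbounded as $K\to\infty$, although $\rho=8$ for large $K$.
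\end{remark}

\begin{remark}
Without a margin, no policy has a ratio $\rho'$ that is valid for all horizons and independent of $M$. Take Poisson traffic of rate $M\mu$. Comparison with never waking a server gives $K\E U(t)\le\rho'\omega M\mu t^2/2$, so $\E W\le M/2$ up to $t_0=\sqrt{K/(\rho'\omega\mu)}$. Then $\E Q\ge M\mu t_0/2$ at all later times, and $C(t)\ge\omega M\mu t_0(t-t_0)/2$. Keeping all servers active has waste $KM+O(\sqrt M)$ for fixed $t$. Taking $t$ and then $M$ large gives a contradiction.
\end{remark}

The next theorem shows that the growth of $\rho$ with $\gamma$ comes from causality itself. Together with Theorem~\ref{thm1}, it shows that the best possible ratio for unlimited pooled servers is $\Theta(1+\gamma)$.

\begin{theorem}
\label{thm2}
Consider the pooled model with $M=\infty$. For all $\mu,\omega,c,K$ and every $\eta<\gamma/\sqrt2$, there is an IPP for which $\bar C_{\rm ca}>\eta\,\bar C_{\rm cl}$.
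\end{theorem}
\begin{IEEEproof}
We use traffic with rare and unpredictable pauses. Jobs arrive at rate $n\mu$ in the ON phase and not at all in the OFF phase. The ON phase ends at rate $\sigma\le\omega\mu/c$ and the OFF phase ends at rate $c/K$. The phase process is stationary, and is ON with probability $p=c/(c+\sigma K)$.

\textbf{Causal policies:} The process $W\ind_{\rm off}$ gains $W$ when an OFF phase starts and loses $W$ when it ends. Otherwise it decreases only through shutdowns, of which there are $U(t)-W(t)$. Its final value is at most $W(t)$, so
\begin{equation}
\sigma\av{W\ind_{\rm on}}\le(c/K)\av{W\ind_{\rm off}}+\E U(t).
\end{equation}
Every job served during an OFF phase is present at its start, so $\mu\av{B\ind_{\rm off}}\le\sigma\av Q$. Combining the two bounds,
\begin{equation}
\sigma K\av W\le\frac cp\av{W\ind_{\rm off}}+K\E U(t)\le\frac1p\Big(c\av I+\frac{c\sigma}\mu\av Q\Big)+K\E U(t)\le\frac{C(t)}p.
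\end{equation}
Moreover, $\mu\av W\ge np\mu t-\E Q(t)$. If $\bar C$ is finite, then $\E Q(t)$ is bounded along a sequence $t\to\infty$. It follows that $\bar C_{\rm ca}\ge p^2\sigma Kn$.

\textbf{Clairvoyant policies:} A clairvoyant policy can store up work before each pause. Let $\lambda(t)=n\mu\ind_{\rm on}(t)$ and $\theta=\sqrt{2K/(\omega\mu)}$, and define
\begin{equation}
x_0(t)=\frac1\theta\int_t^{t+\theta}\lambda(s)ds,\qquad q_0(t)=n\mu\int_0^\theta\Big(1-\frac s\theta\Big)\ind_{\rm off}(t+s)ds.
\end{equation}
Then $q_0\ge0$, $q_0'=\lambda-x_0$ and $x_0'\le n\mu\ind_{\rm off}/\theta$. Therefore
\begin{equation}
\omega\E q_0+\frac K\mu\E(x_0')^+\le n(1-p)\Big(\frac{\omega\mu\theta}2+\frac K\theta\Big)=\frac{\sqrt2\,p\sigma Kn}{\gamma}\triangleq f_0.
\end{equation}
Fix $\varepsilon\in(0,1]$ and drain the arrivals as a fluid at rate $x=(1+\varepsilon)x_0$, starting empty. The backlog satisfies
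\begin{equation}
q(t)=\sup_{0\le s\le t}\Big(A(s,t]-\int_s^tx\Big)\le(1+\varepsilon)q_0(t)+\sup_{0\le s\le t}\Big(A(s,t]-(1+\varepsilon)\int_s^t\lambda\Big).
\end{equation}
The last term has mean at most $1/\varepsilon$ by \eqref{eq:pois} in the Appendix. The mean unused capacity up to time $t$ is $\varepsilon np\mu t+\E q(t)$. This is thus a fluid plan, in the sense of Lemma~\ref{lm2} (Appendix), with cost rate at most $(1+\varepsilon)f_0+\varepsilon cnp+\omega/\varepsilon$. Applying Lemma~\ref{lm2} with $\varepsilon=n^{-1/2}$ gives $\bar C_{\rm cl}\le f_0+O(\sqrt n)$ for fixed $\sigma$.

The ratio of the two bounds tends to $p\gamma/\sqrt2$ as $n\to\infty$, and $p\to1$ as $\sigma\to0$.
\end{IEEEproof}

\section{Impact of Traffic Burstiness}
In this section the servers are pooled, $M=\infty$, and the traffic is a stationary point process on the real line with finite rate $\lambda>0$. Define the time scale
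\begin{equation}
\label{eq:T}
T=\max\left\{\frac Kc,\sqrt{\frac K{\omega\mu}}\right\},\qquad\textrm{so that}\qquad\frac KT=\min\{c,\omega\mu T\}.
\end{equation}
On a window $J=[a,a+T]$, a \emph{static plan} consists of a constant service rate $x\ge0$, a backlog $q\ge0$, and a nondecreasing unused capacity $\ell$ with $\ell(a)=0$, such that
\begin{equation}
\label{eq:static}
q(t)=q(a)+A(a,t]-x(t-a)+\ell(t),\qquad t\in J.
\end{equation}
Define the window cost and the \emph{burstiness index} by
\begin{equation}
F(J)=\min_{\textrm{static plans}}\Big\{\omega\int_Jq+\frac c\mu\ell(a+T)\Big\},\qquad\Gamma=\frac{\E F([0,T])}{T}.
\end{equation}
For given $x$ and $q(a)$, the ordinary fluid queue minimizes both $q$ and $\ell$. Thus $F(J)$ is the minimum of a continuous coercive function of two variables, and it can be evaluated directly on a traffic trace.

\begin{theorem}
\label{thm3}
For unlimited pooled servers and stationary traffic of rate $\lambda$,
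\begin{equation}
\Gamma\le\bar C_{\rm cl}\le80\,\Gamma+2\sqrt{c\omega\lambda/\mu}+c+\omega.
\end{equation}
Both $\bar C_{\rm ca}$ and the waste rate of the timer policy lie between $\Gamma$ and $\rho$ times the right-hand side.
\end{theorem}
\begin{IEEEproof}
The last statement follows from the first and Theorem~\ref{thm1}. For the first, we cut a policy into static plans and then glue static plans into a policy. This follows a familiar local-to-global pattern from approximation theory \cite{dl93}.

\textbf{Lower bound:} Fix a clairvoyant policy with finite waste. Let $\bar q,\bar w,\bar\imath$ be the conditional means of $Q,W,I$ given the traffic. Then $d\bar q=dA-\mu(\bar w-\bar\imath)dt$. Write $\bar w=u_1-u_2$, where $u_1\ge u_2$ are the conditional mean numbers of wake-ups and shutdowns. On $J=[a,a+T]$, put $x=\mu\sup_J\bar w$ and $g=x/\mu-\bar w\ge0$. With this $x$, both of the following are static plans:
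\begin{equation}
q=\bar q,\quad\ell(t)=\mu\int_a^t(\bar\imath+g);\qquad\qquad q(t)=\bar q(t)+\mu\int_t^{a+T}g,\quad\ell(t)=\mu\int_a^t\bar\imath.
\end{equation}
Taking the cheaper one and using \eqref{eq:T},
\begin{equation}
\label{eq:FJ}
F(J)\le\int_J(\omega\bar q+c\bar\imath)+\frac KT\int_Jg.
\end{equation}
Since $g(t)\le u_1(t,a+T]+u_2(a,t]$, we have
\begin{equation}
\int_Jg\le\int_J(r-a)\,du_1(r)+\int_J(a+T-r)\,du_2(r).
\end{equation}
The integral of the right-hand side over $a\in[0,H-T]$ is at most $T^2(u_1(H)+u_2(H))/2\le T^2u_1(H)$. Integrating \eqref{eq:FJ} over the same range and taking expectations gives $(H-T)\Gamma\le C(H)$ for every $H>T$. Hence $\Gamma\le\bar C$.

\textbf{Upper bound:} Take windows $J_k$, $k\in\mathbb Z$, whose left endpoints form a grid of spacing $T/2$ with a uniform random offset. Choose an optimal static plan $(x_k,q_k,\ell_k)$ on each window by a common measurable rule, and let $L_k$ be the final value of $\ell_k$. Let $O_k=J_k\cap J_{k+1}$ and $s_k=\int_{O_k}(q_k+q_{k+1})$. By stationarity, $\E s_k=\E\int_{J_k}q_k$. Choose $t_k\in O_k$, again by a common rule, with
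\begin{equation}
q_k(t_k)+q_{k+1}(t_k)\le2s_k/T.
\end{equation}
Follow plan $k$ on $[t_{k-1},t_k)$. Measured as in Lemma~\ref{lm2}, this costs at most $F(J_k)$, plus two charges at $t_k$.

The first charge is for the change of rate. Apply \eqref{eq:static} to both plans on $(s,s+T/4]$, with $s$ in the first half of $O_k$, and subtract. This gives
\begin{equation}
(x_{k+1}-x_k)T/4\le L_{k+1}+q_{k+1}(s)+q_k(s+T/4).
\end{equation}
Averaging over $s$ and using \eqref{eq:T},
\begin{equation}
\frac K\mu(x_{k+1}-x_k)^+\le\frac K\mu\Big(\frac{4L_{k+1}}T+\frac{16s_k}{T^2}\Big)\le\frac{4c}\mu L_{k+1}+16\omega s_k.
\end{equation}

The second charge is for the backlog mismatch $e_k=q_k(t_k)-q_{k+1}(t_k)$. Add $e_k/T$ to the rate and $|e_k|(1-|t-t_k|/T)$ to the backlog, on $[t_k,t_k+T)$ if $e_k>0$ and on $[t_k-T,t_k)$ if $e_k<0$. These corrections restore the balance $dq=dA-x\,dt+d\ell$ and keep $q\ge0$. Each costs at most
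\begin{equation}
|e_k|\Big(\frac{\omega T}2+\frac K{\mu T}\Big)\le\frac32\omega T|e_k|\le3\omega s_k.
\end{equation}
The mean cost per window is therefore at most $\E[5(c/\mu)L_k+20\omega\int_{J_k}q_k]\le20T\Gamma$. There are $2/T$ windows per unit time, so the resulting stationary plan has cost rate at most $40\Gamma$.

The corrected rate $x$ is piecewise constant but may be negative. To repair this, measure $\ell$ from time $0$ and replace $X(t)=\int_0^tx$ by $\hat X(t)=\max_{0\le s\le t}X(s)$. We have $X(t)\le\hat X(t)\le q(0)+A(t)+\ell(t)$, because the right-hand side is nondecreasing and dominates $X$. So the new backlog lies between $0$ and $q(t)$. The new rate is obtained from $x^+$ by setting it to zero on intervals at whose left ends $x^+$ already vanishes, and this does not increase its upward variation. We thus have a fluid plan with cost rate at most $40\Gamma$. Lemma~\ref{lm2} with $\varepsilon=\min\{1,\sqrt{\omega\mu/(c\lambda)}\}$ completes the proof.
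\end{IEEEproof}

The index depends only on the law of the traffic in one window of length $T$. Dependence at longer lags, however strong, can move the minimum waste only within the bounds of Theorem~\ref{thm3}. This parallels the critical time scale known for loss in finite buffers \cite{ryu96}. For MMPP traffic, the order of the index can be found explicitly.

\begin{corollary}
\label{cor1}
Fix $\mu,\omega,c,K$, an irreducible generator $\bm R$, and rates $\lambda_S\ge0$ that are not all equal. Consider unlimited pooled servers fed by the stationary MMPP with rates $n\lambda_S$ and generator $\bm R/\tau$. Then $\bar C_{\rm cl}$, $\bar C_{\rm ca}$ and the waste rate of the timer policy are all
\begin{equation}
\Theta\big(\sqrt n+n\min\{\sqrt\tau,1/\tau\}\big),
\end{equation}
uniformly over $n\ge1$ and $\tau>0$.
\end{corollary}
\begin{IEEEproof}
The additive terms in Theorem~\ref{thm3} are $O(\sqrt n)$, so it suffices to show that $\Gamma$ has the stated order. Let $\Lambda(t)=n\int_0^t\lambda_{S(s)}ds$, let $\bar\lambda$ be the stationary mean of $\lambda_S$, and let $h$ solve $(\bm Rh)_S=\bar\lambda-\lambda_S$. Then
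\begin{equation}
\label{eq:mart}
\Lambda(t)-n\bar\lambda t=n\tau\big[\mathcal M(t)+h_{S(0)}-h_{S(t)}\big],
\end{equation}
where $\mathcal M$ is a martingale whose jumps are those of $h_{S(t)}$. Since $h$ is not constant, $\E\mathcal M(t)^2=\Theta(t/\tau)$.

For the upper bound, take any $x\ge0$ and the initial backlog $q(0)=\sup_{t\le T}|A(t)-xt|$. No capacity is then unused, and $F([0,T])\le2\omega Tq(0)$. Doob's inequality gives $\E\sup_{t\le T}|A-\Lambda|=O(\sqrt n)$. If $\tau\le1$, take $x=n\bar\lambda$. Then \eqref{eq:mart} and Doob's inequality give $\E\sup_{t\le T}|\Lambda(t)-xt|=O(n\sqrt\tau)$. If $\tau>1$, take $x=n\lambda_{S(0)}$. The same mean is then $O(n/\tau)$, because the phase changes within the window with probability $O(1/\tau)$.

For the lower bound, let $\psi(t)=\sin(2\pi t/T)$ and $Y=\int_0^T\psi\,dA$. Integrating \eqref{eq:static} by parts shows that $|Y|\le(2\pi/T)\int q+\ell(T)$ for every static plan. Hence $\Gamma=\Omega(\E|Y|)$. Let $Y_1=\int_0^T\psi\,d\Lambda$, which is the conditional mean of $Y$ given the phases. Then $\E|Y_1|\le\E|Y|$ and $\E|Y-Y_1|\le2\E|Y|$. We use H\"older's inequality in the form $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}$.

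The second moment of $Y-Y_1$ is $n\bar\lambda T/2$ and its fourth moment is $O(n^2)$, so $\Gamma=\Omega(\sqrt n)$. By \eqref{eq:mart}, $Y_1=n\tau\int\psi\,d\mathcal M+O(n\tau)$. For $\tau\le1$ this stochastic integral has second moment $\Theta(1/\tau)$. Its fourth moment is $O(1/\tau^2)$ by the Burkholder--Davis--Gundy inequality, since its jumps are bounded and occur at rate $O(1/\tau)$. Thus $\E|Y_1|=\Omega(n\sqrt\tau)$ for $\tau$ below some constant $\tau_0$. For $\tau\ge\tau_0$, with probability $\Omega(1/\tau)$ the window contains exactly one phase transition, which lies in $[T/4,3T/4]$ and changes the rate. On this event $|Y_1|=\Omega(n)$, so $\E|Y_1|=\Omega(n/\tau)$.
\end{IEEEproof}

Short bursts are absorbed by the queue and long bursts are followed by switching. Bursts of intermediate length cost the most, and raise the waste from order $\sqrt n$ to order $n$. The timer policy attains the optimal order in all of these regimes with the same $\alpha$ and $\beta$.

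\section{Numerical Example}
We evaluate the constants for the cellular parameters used in \cite{jiang18}, without discounting and with an infinite buffer. In continuous time these are $c=250$~W, $K=200$~J, $\omega=20$~W per job and $1/\mu=0.12$~s. Then $\gamma\approx1.37$ and $\rho\approx13.2$. The timer of a queued job has mean $1/\alpha\approx6.7$~s, and that of an idle server has mean $1/\beta\approx2.2$~s. With $M=15$ servers and a peak rate of $5$ jobs per second, Theorem~\ref{thm1}(iii) applies with $\varepsilon=0.96$ and gives a worst-case factor of about $18.4$. The window of Theorem~\ref{thm3} has length $T\approx1.1$~s.

\section{Conclusions}
For exponential servers with an infinite buffer, in unlimited supply or with a capacity margin, two fixed timers keep the avoidable cost within a traffic-independent factor of the clairvoyant minimum. For unlimited pooled servers, this factor has the optimal order $1+\gamma$, and the minimum waste of stationary traffic is governed, within the bounds of Theorem~\ref{thm3}, by its burstiness on one time scale. The numerical constants have not been optimized. The best constants, general service times and finite buffers are left open.

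\appendix
\begin{lemma}[Number of wake-ups]
\label{lm1}
Consider the timer policy with any rates $\alpha,\beta>0$ and any $M\le\infty$. In the dedicated model, assume that $\beta\le\mu/2$ or $\alpha\ge\mu/2$. Then, for every arrival process and every benchmark,
\begin{equation}
\label{eq:lm1}
\E U(t)\le3\E U^*(t)+3\beta\av{I^*}+(\alpha+6\beta^2/\mu)\av{P^*}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use the coupling and the properties (P1)--(P3) from the proof of Theorem~\ref{thm1}, which hold for all $\alpha$ and $\beta$. We may assume $\E U^*(t)<\infty$. Since $\E U(t)\le\alpha t\E A(t)$, all the jump rates below are integrable.

\textbf{The potential:} Let $\kappa=\alpha/\mu$ and $b=\beta/\mu$. Let $Z_m$ be the sum of $m$ independent geometric variables, each equal to $j\ge0$ with probability $b^j/(1+b)^{j+1}$, so that $\E Z_m=bm$. For $m,y\ge0$ define
\begin{IEEEeqnarray}{rCl}
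G(m,v)&=&3\E(Z_m-v)^+,\\
\phi(y,v)&=&\sqrt{(v-1/2)^2+\kappa y(y+1)},\\
\Phi(y,v)&=&\phi(y,v)-(v-1/2)+(-v-1)^+.\label{eq:Phi}
\end{IEEEeqnarray}
In the dedicated model with $\beta>\mu/2$, replace \eqref{eq:Phi} by
\begin{equation}
\label{eq:Phi2}
\Phi(y,v)=(y-v^+)^++3v^-.
\end{equation}
The potential is $\Psi(y,v)=G(-y,v)$ for $y\le0$ and $\Psi(y,v)=\Phi(y,v)$ for $y\ge1$.

The square root is a lattice version of the kind of potential used in \cite{rm21}. The function $G$ covers the states in which the timer policy has served $m$ more jobs than the benchmark. While the benchmark catches up, the timer policy idles and shuts down about $Z_m$ servers, which it may have to wake again. Accounting for these is what keeps the energy of useful work out of the bound.

With either choice of $\Phi$, the potential has bounded increments, and
\begin{equation}
\label{eq:lip}
\Psi\ge0,\qquad\Psi(0,0)=0,\qquad0\le\Psi(y,v-1)-\Psi(y,v)\le3.
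\end{equation}
For \eqref{eq:Phi} this holds because $\phi$ is $1$-Lipschitz in $v$. Also $\Psi(0,v)=3v^-\le\Phi(0,v)$, with equality for $v\ne0$.

By \eqref{eq:lip}, a wake-up of the benchmark raises $\Psi$ by at most $3$, and a shutdown of the benchmark does not raise it. Apart from these jumps, $U+\Psi$ has the drift
\begin{IEEEeqnarray}{rCl}
\mathcal D&=&\alpha P\ind(W<M)\big[1+\Psi(y,v+1)-\Psi\big]+\beta I\big[\Psi(y,v-1)-\Psi\big]\nonumber\\
&&+\mu D^+\big[\Psi(y+1,v)-\Psi\big]+\mu D^-\big[\Psi(y-1,v)-\Psi\big],
\end{IEEEeqnarray}
where $\Psi=\Psi(y,v)$. We call these the wake-up, shutdown and service terms. It follows that $\E U(t)\le3\E U^*(t)+\av{\mathcal D}$. We will show that
\begin{equation}
\label{eq:drift}
\mathcal D\le\alpha P^*+3\beta I^*+3\beta b\big[y^-+\ind(y\le0,D<0)\big].
\end{equation}

\textbf{Case 1: $y<0$, or $y=0$ and $D\le0$.} Only $G$ is involved. Let $m=-y$ and
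\begin{equation}
d(m,v)=G(m,v-1)-G(m,v)=3\Pr\{Z_m\ge v\}.
\end{equation}
Conditioning on whether the last summand of $Z_m$ is zero gives $(1+b)G(m,v)=G(m-1,v)+bG(m,v-1)$ for $m\ge1$. Equivalently,
\begin{equation}
G(m,v)-G(m-1,v)=b\,d(m,v).
\end{equation}
Let $m'=m+\ind(D<0)$. The service terms equal $-\beta D\,d(m',v)$, and the shutdown term is at most $\beta I\,d(m',v)$. By (P1) and Markov's inequality, their sum is at most
\begin{equation}
\beta(I^*+v)\,d(m',v)\le3\beta I^*+3\beta bm'.
\end{equation}
If $v<0$, the bracket in the wake-up term equals $-2$. If $v\ge0$, it is at most $1$, and $P\le P^*$ by (P3). This proves \eqref{eq:drift}.

\textbf{Case 2: $y\ge1$, or $y=0$ and $D>0$.} If $y=0$, then $v<0$ by (P2). So $\Psi=\Phi$ in the current state and $\Psi\le\Phi$ in every state reachable in one jump. We may therefore compute with $\Phi$. There are three subcases:
\begin{enumerate}[(a)]
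\item $D>0$. Then $I=0$, $P\ge y+1$ and $D\le-v$, by (P1) and (P2).
\item $D\le0$ and $P>0$. Then $I=0$.
\item $D\le0$ and $P=0$. Since $y\ge1$, this occurs only in the dedicated model. There $B=Q$, so $-D\ge y$ and $I\le I^*+v-y$.
\end{enumerate}

First let $\Phi$ be given by \eqref{eq:Phi}, and write $\phi=\phi(y,v)$. Concavity of the square root and the Lipschitz property give
\begin{IEEEeqnarray}{rCl}
1+\Phi(y,v+1)-\Phi(y,v)&\le&\min\{1,v/\phi\},\\
\Phi(y+1,v)-\Phi(y,v)&\le&\kappa(y+1)/\phi,\\
\Phi(y-1,v)-\Phi(y,v)&\le&-\kappa y/\phi.
\end{IEEEeqnarray}
In (a), $\mathcal D\le\alpha[Pv+D(y+1)]/\phi\le0$. In (b), every term is nonpositive if $v\le0$. If $v\ge1$, then (P3) gives
\begin{equation}
\mathcal D\le\alpha(P^*+y)\min\{1,v/\phi\}-\alpha vy/\phi\le\alpha P^*.
\end{equation}
In (c), we have
\begin{equation}
\label{eq:c}
\mathcal D\le3\beta I^*+\beta(v-y)^+\big[\Phi(y,v-1)-\Phi(y,v)\big]-\mu\kappa y^2/\phi.
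\end{equation}
The middle term vanishes unless $v>y$. In that case put $z=v-1/2\ge3/2$, $r=\kappa y(y+1)$ and $\phi_-=\phi(y,v-1)\ge\phi/3$. Then
\begin{equation}
\Phi(y,v-1)-\Phi(y,v)=\frac{(\phi-z)+(\phi_--z+1)}{\phi+\phi_-}\le\frac3{4\phi}\Big(\frac r{2z}+\frac r{2(z-1)}\Big).
\end{equation}
Since $v-y\le z-1/2$ and $(z-1/2)^2\le\frac43z(z-1)$, the middle term of \eqref{eq:c} is at most $\beta r/\phi\le2\beta\kappa y^2/\phi$. As $\beta\le\mu/2$, we get $\mathcal D\le3\beta I^*$.

Now let $\Phi$ be given by \eqref{eq:Phi2}, so that $\alpha\ge\mu/2$ and $P=P^*+y+D$. In (a), $P\ge D$ and $\mathcal D\le-2\alpha P+\mu D\le0$. In (b) and (c) the service terms are nonpositive. In (b), the wake-up term is nonpositive if $v<y$. If $v\ge y$, it is at most $\alpha P\le\alpha P^*$, because $-D\ge v$. In (c), the shutdown term vanishes if $v>y$, and $I\le I^*$ otherwise. This completes the proof of \eqref{eq:drift}.

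\textbf{The last term of \eqref{eq:drift}:} It remains to show that
\begin{equation}
\label{eq:last}
\av{y^-+\ind(y\le0,D<0)}\le2\av{P^*}.
\end{equation}
In the pooled model, $D<0$ forces $Q\ge1$, so the integrand is at most $Q^*=P^*$. In the dedicated model, $y\le0$ implies $y^-=P^*-P+D\le P^*+D$. Hence the indicator is at most $P^*$. The drift of $y^-$ equals $-\mu D$ if $y<0$, $\mu D^-$ if $y=0$, and $0$ if $y>0$. In each case it is at most $\mu(P^*-y^-)$, so $\av{y^-}\le\av{P^*}$. This proves \eqref{eq:last}, and \eqref{eq:lm1} follows.
\end{IEEEproof}

For a unit-rate Poisson process $\Pi$ and $0<\varepsilon\le1$,
\begin{equation}
\label{eq:pois}
\E\sup_{r\ge0}\big[\Pi(r)-(1+\varepsilon)r\big]\le\frac1\varepsilon,\qquad\E\sup_{r\ge0}\big[r-\Pi((1+\varepsilon)r)\big]\le\frac1\varepsilon.
\end{equation}
Indeed, the exponential of $\varepsilon$ times either bracket is a supermartingale, because $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$ and $(1+\varepsilon)e^{-\varepsilon}\le1$. So each supremum exceeds $z$ with probability at most $e^{-\varepsilon z}$.

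\begin{lemma}[Implementing a fluid plan]
\label{lm2}
Consider the pooled model with $M=\infty$ and $\E A(t)=\lambda t$. A \emph{fluid plan} consists of processes $x\ge0$, $q\ge0$ and a nondecreasing $\ell$, determined by the traffic and independent randomization, such that $q(t)=q(0)+A(t)-\int_0^tx+\ell(t)$ and $\sup_t\E q(t)<\infty$. Its cost rate is
\begin{equation}
f=\limsup_{t\to\infty}\frac1t\E\Big[\omega\int_0^tq+\frac c\mu\ell(t)+\frac K\mu V(t)\Big],
\end{equation}
where $V(t)$ is $x(0)$ plus the upward variation of $x$ on $[0,t]$. For every fluid plan and $0<\varepsilon\le1$,
\begin{equation}
\bar C_{\rm cl}\le(1+\varepsilon)f+\varepsilon c\lambda/\mu+\omega/\varepsilon+c.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Assume $f<\infty$. Draw $\xi$ uniformly from $[0,1]$ and let $W(t)=\lceil(1+\varepsilon)x(t)/\mu+\xi\rceil$. Averaging over $\xi$ gives
\begin{equation}
\mu\av W=(1+\varepsilon)\av x+\mu t,\qquad\E U(t)\le(1+\varepsilon)\E V(t)/\mu+1.
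\end{equation}
Let $N$ count the rings of the clocks numbered at most $W$. Given the traffic, the plan and $\xi$, it is a Poisson process with intensity at least $(1+\varepsilon)x$. Since $A(s,t]\le q(t)+\int_s^tx$,
\begin{equation}
Q(t)=\sup_{0\le s\le t}\big(A(s,t]-N(s,t]\big)\le q(t)+\sup_{0\le s\le t}\Big(\int_s^tx-N(s,t]\Big).
\end{equation}
Reversing and rescaling time, \eqref{eq:pois} gives $\E Q(t)\le\E q(t)+1/\varepsilon$. Finally, $\av x\le\lambda t+\E\ell(t)+\E q(0)$, so
\begin{equation}
\mu\av I=\mu\av W-\lambda t+\E Q(t)\le\varepsilon\lambda t+(1+\varepsilon)\E\ell(t)+\mu t+O(1).
\end{equation}
Adding the three parts of the waste, dividing by $t$ and letting $t\to\infty$ proves the lemma.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{kam10} I.~Kamitsos, L.~Andrew, H.~Kim, and M.~Chiang, ``Optimal sleep patterns for serving delay-tolerant jobs,'' in \emph{Proc. ACM e-Energy}, pp.~31--40, 2010.
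\bibitem{wu16} J.~Wu, Y.~Bao, G.~Miao, S.~Zhou, and Z.~Niu, ``Base-station sleeping control and power matching for energy-delay tradeoffs with bursty traffic,'' \emph{IEEE Trans. Veh. Technol.}, vol.~65, pp.~3657--3675, 2016.
\bibitem{leng17} B.~Leng, X.~Guo, X.~Zheng, B.~Krishnamachari, and Z.~Niu, ``A wait-and-see two-threshold optimal sleeping policy for a single server with bursty traffic,'' \emph{IEEE Trans. Green Commun. Netw.}, vol.~1, pp.~528--540, 2017.
\bibitem{jiang18} Z.~Jiang, B.~Krishnamachari, S.~Zhou, and Z.~Niu, ``Optimal sleeping mechanism for multiple servers with MMPP-based bursty traffic arrival,'' \emph{IEEE Wireless Commun. Lett.}, vol.~7, no.~3, 2018; arXiv:1711.07912.
\bibitem{lin13} M.~Lin, A.~Wierman, L.~L.~H. Andrew, and E.~Thereska, ``Dynamic right-sizing for power-proportional data centers,'' \emph{IEEE/ACM Trans. Netw.}, vol.~21, no.~5, 2013.
\bibitem{lu11} T.~Lu and M.~Chen, ``Simple and effective dynamic provisioning for power-proportional data centers,'' arXiv:1112.0442, 2011.
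\bibitem{rm21} D.~Rutten and D.~Mukherjee, ``Online capacity scaling augmented with unreliable machine learning predictions,'' arXiv:2101.12160, 2021.
\bibitem{gandhi10} A.~Gandhi, V.~Gupta, M.~Harchol-Balter, and M.~A. Kozuch, ``Optimality analysis of energy-performance trade-off for server farm management,'' \emph{Perform. Eval.}, vol.~67, no.~11, 2010.
\bibitem{gandhi13} A.~Gandhi, S.~Doroudi, M.~Harchol-Balter, and A.~Scheller-Wolf, ``Exact analysis of the M/M/k/setup class of Markov chains via recursive renewal reward,'' in \emph{Proc. ACM SIGMETRICS}, 2013.
\bibitem{ce25} N.~Carlsson and D.~Eager, ``Quantifying the performance gap for simple versus optimal dynamic server allocation policies,'' arXiv:2507.19667, 2025.
\bibitem{wang12} K.~Wang, M.~Lin, F.~Ciucu, A.~Wierman, and C.~Lin, ``Characterizing the impact of the workload on the value of dynamic resizing in data centers,'' arXiv:1207.6295, 2012.
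\bibitem{dl93} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{ryu96} B.~K. Ryu and A.~Elwalid, ``The importance of long-range dependence of VBR video traffic in ATM traffic engineering: Myths and realities,'' in \emph{Proc. ACM SIGCOMM}, 1996.
\end{thebibliography}
\end{document}
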